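# On the Accuracy of Cholesky–like Factorizations of Indefinite Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely a constraint preconditioner can be approximated by a product $LDL^T$ when the pivot order is prescribed, $D$ is diagonal, and the factors are stored with unit roundoff $\epsilon$. Regularization gives an error of order $\sqrt\epsilon$. If $L$ must have the pattern of the symbolic factorization, no method guarantees a better exponent for all sizes: for $\epsilon\le m^{-2}$ we construct a preconditioner with $m$ constraints, and condition number bounded in terms of $m$, for which all such factors have error greater than $\epsilon^{(m+1)/(2m+1)}/(8m)$. If $L$ may have additional fill and a nonunit diagonal, the best exponent is exactly $2/3$ for every matrix order $N\ge5$. The corresponding upper bound holds for all symmetric matrices when $\epsilon$ is small. It is an existence result, with a constant polynomial in $N$, and it disregards overflow and underflow.

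**Keywords:** Indefinite Preconditioners, Dynamic Regularization, Static Pivoting, Floating–Point Arithmetic, Lattices.

## 1 Introduction

The object of this paper is the factorization of the matrix

$$P=\begin{pmatrix}G&A^T\\A&-F\end{pmatrix},\tag{1}$$

where $G$ and $F$ are positive semidefinite, of orders $n$ and $m$, and $N=n+m$. For $F=0$ this is the constraint preconditioner of an equality constrained quadratic program. The preconditioners used by Bonettini, Ruggiero and Tinti [4] for their four representations of the interior–point Newton system all have the form (1).

In [4] the pivot order and the sparsity pattern of $L$ are fixed in advance. A Cholesky–like factorization $LDL^T$, with $D$ diagonal, is then computed by the dynamic regularization of [1], with tiny pivots replaced by $\pm\sqrt\epsilon$. The authors regard this as keeping the perturbation to a minimum. We ask what the minimum is. More precisely, once the rows and columns of $P$ are in the prescribed order, how small can

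$$\|LDL^T-P\|\tag{2}$$

be when the entries of $L$ and $D$ are floating–point numbers? The factors may be computed by any method, in any precision and at any cost.

The existence of the factorization for quasidefinite matrices is proved in [11], and its stability is analysed in [6]. A regularization of size $\delta$ leads to rounding errors of size $\epsilon/\delta$, so that $\delta=\sqrt\epsilon$ is the natural choice. The same value is used for static pivoting in [8]. Perturbed factorizations are studied as preconditioners in [2], and regularization remains in use in current solvers [12]. These works concern particular algorithms. We know of no earlier lower bound for (2) that holds for all floating–point factors, and of no guarantee with an exponent greater than $1/2$ for an arbitrary prescribed order.

The following informal count explains our results. Suppose that a zero pivot is replaced by $-\delta$, so that the next pivot is about $1/\delta$, and consider the two entries of a later row of $L$ in these columns. Changing their last digits moves two entries of $LDL^T$ by about $(\epsilon,\epsilon/\delta)$ and $(0,\epsilon/\delta)$. These vectors generate a lattice with cells of area $\epsilon^2/\delta$. Entrywise rounding gives the error $\epsilon/\delta$, but if the lattice is well shaped, its nearest point gives $\epsilon/\sqrt\delta$. This equals $\delta$ when $\delta=\epsilon^{2/3}$. In a sparse factor, however, a row can meet $m$ large pivots and only one small pivot. The cell volume is then $\epsilon^{m+1}/\delta^m$, and the exponent falls to $(m+1)/(2m+1)$.

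Related ideas occur in other settings. Closest lattice points are used in [5] to choose floating–point coefficients of polynomials, the scaling freedom of a rank one product is used in [7] to improve on rounding to nearest, and lattice quantizers for matrix products are studied in [10]. Our estimates for Gaussian sums over lattices follow the method of [3].

Section 2 recalls the bound of order $\sqrt\epsilon$. In section 3 we prove that its exponent cannot be improved, uniformly in $m$, within the symbolic pattern. This remains true for a minimum degree ordering and for the reduced form of [4]. In section 4 we prove that the best exponent is $2/3$ when additional fill and a nonunit diagonal are allowed. Section 5 gives numerical values and the limits of the results.

## 2 The regularized factorization

We put

$$\mathbb F=\{j2^e:\ j,e\in\mathbb Z,\ |j|\le2^t\},\qquad\epsilon=2^{-t}.$$

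Rounding to the nearest element of $\mathbb F$ has relative error at most $\epsilon$. Two further properties follow from the definition:

(F1) Finitely many nonzero numbers $a_l\in\mathbb F$ are integer multiples of a common number $h\ge\epsilon\min_l|a_l|$.

(F2) If $h$ is a power of two, its integer multiples of modulus at most $h/\epsilon$ belong to $\mathbb F$.

For (F1), write $a_l=j_l2^{e_l}$ and take $h=\min_l2^{e_l}$.

A *floating–point pair* consists of a nonsingular lower triangular matrix $L$ and a nonsingular diagonal matrix $D$, both with entries in $\mathbb F$. The *symbolic pattern* of $P$ is the smallest set of positions in the lower triangle that contains the diagonal and the nonzeros of $P$, and that contains $(i,i')$ whenever it contains $(i,j)$ and $(i',j)$ with $i>i'>j$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the spectral norm.

We write $X_k$ for the leading block of order $k$ of a matrix $X$. We identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$ in $\mathbb R^N$, and we border $X_k^{-1}$ with zeros when needed, with $X_0^{-1}=0$.

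If $X$ is symmetric and every $X_k$ is nonsingular, then $X=RJR^T$, where $J$ is diagonal with entries $\pm1$ and $R$ is lower triangular and unique up to the signs of its columns. The vector $v_k=v_k(X)=R^{-T}e_k$ belongs to $\mathbb R^k$, and

$$v_k^TXu=0\quad(u\in\mathbb R^{k-1}),\qquad v_k^TXv_k=J_{kk},\tag{3}$$

$$J_{kk}v_kv_k^T=X_k^{-1}-X_{k-1}^{-1},\qquad Re_k=J_{kk}Xv_k.\tag{4}$$

We call a symmetric matrix $K$ *$\delta$–regular* if $\|K\|\le1$ and $\|K_k^{-1}\|\le1/\delta$ for all $k$. Since a power of two can be absorbed in $D$, in proving upper bounds we may assume $1/4<\|P\|\le1/2$.

**Lemma 2.1** *Let $P$ be symmetric of order $N$, with $\|P\|\le1/2$, and let $\delta>0$.*

*(i) If $P$ is a symmetric permutation of (1) and $\delta\le1/2$, a diagonal perturbation of norm $\delta$ makes $P$ $\delta$–regular, with $n$ positive and $m$ negative eigenvalues.*

*(ii) In general, if $N^2\delta\le1/2$, a diagonal perturbation of norm at most $N^2\delta$ makes $P$ $\delta$–regular.*

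**Proof.** (i) Obtain $K$ by adding $\delta I$ to $G$ and to $F$. If we change the signs of the constraint rows of $K_k$, the symmetric part of the resulting matrix is at least $\delta I$. Hence $\|K_k^{-1}\|\le1/\delta$. The inertia is that of a quasidefinite matrix.

(ii) The blocks $P_k$ have at most $N^2$ eigenvalues in all. The open intervals of radius $\delta$ around them cannot cover $[-N^2\delta,N^2\delta]$. Take an uncovered point $\sigma$ and put $K=P-\sigma I$. □

The next statement is the usual balance between regularization and rounding (compare [6]).

**Proposition 2.2** *Let $P\ne0$ be a symmetric permutation of (1), and let $N\epsilon\le1/4$. There is a floating–point pair, with $L$ unit triangular and contained in the symbolic pattern, such that $\|LDL^T-P\|\le60\sqrt{N\epsilon}\,\|P\|$.*

**Proof.** Take $K$ from Lemma 2.1(i) with $\delta=\sqrt{N\epsilon}$, and write its unit triangular factorization as $K=\sum_jd_jl_jl_j^T$. By (4), $|d_j|\|l_j\|^2=\|Re_j\|^2\le2/\delta$. Rounding all the entries changes the sum by at most $((1+\epsilon)^3-1)2N/\delta\le14\delta$. The total error is at most $15\delta\le60\delta\|P\|$. □

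## 3 Factors with the symbolic pattern

### 3.1 A family of preconditioners

Let $m\ge1$, $0<\alpha\le1/(2m)$ and $0<\beta\le1/2$. We use the $n=2m+2$ variables $x_1,\dots,x_m,z_0,\dots,z_{m+1}$. Let $G$ be the matrix of the quadratic form

$$\sum_{j=1}^mx_j^2+\sum_{l=0}^{m+1}z_l^2+2\beta\sum_{j=1}^mx_jz_j,$$

and let $A$ be the matrix of the $m$ constraints

$$x_1+(1+\alpha)z_0+z_1+\dots+z_{m+1}=0,\qquad x_j-x_{j-1}=0\quad(2\le j\le m),$$

whose multipliers are $y_1,\dots,y_m$. We denote by $P(\alpha,\beta)$ the matrix (1) with $F=0$, in the order

$$y_1,\dots,y_m,\ x_1,\dots,x_m,\ z_0,\dots,z_{m+1}.$$

These symbols also serve as row and column indices.

The eigenvalues of $G$ lie in $[1/2,3/2]$, and $\|A\|=O(\sqrt m)$. The columns $x_1,\dots,x_m$ of $A$ form a matrix whose inverse has norm at most $m$. Thus the norms of $P(\alpha,\beta)$ and of its inverse are bounded by polynomials in $m$, independently of $\alpha$ and $\beta$.

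### 3.2 The lower bound

The feasibility of the iterates in [4, Theorem 2.1] depends on the constraint rows of the preconditioner, while $G$ is only an approximation of the Hessian. We therefore measure the errors in these two parts separately.

**Theorem 3.1** *Let $P=P(\alpha,\beta)$, where*

$$\alpha^{m+1}\beta^m\le2^{-m-2}\epsilon^{m+1}.\tag{5}$$

*Let $L$ be a nonsingular lower triangular matrix with entries in $\mathbb F$, whose first $m$ columns vanish below the diagonal wherever those of $P$ do. Let $D$ be any real nonsingular diagonal matrix. Denote by $E_A$ the first $m$ rows of $E=LDL^T-P$, and by $E_G$ its trailing block of order $n$. Then*

$$\|E_A\|>\frac{\alpha}{4m}\qquad\text{or}\qquad\|E_G\|>\frac{\beta}{4m}.$$

**Proof.** Suppose that $\|E_A\|\le\eta=\alpha/(4m)$ and $\|E_G\|\le\zeta=\beta/(4m)$. Note that $\eta\le1/(8m^2)$ and $m\zeta\le1/8$. Put

$$X=LDL^T=TU,\qquad T=L\operatorname{diag}(L)^{-1},\qquad U=\operatorname{diag}(L)DL^T.$$

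The matrix $T$ is unit lower triangular. Since $L_m$ is diagonal, the first $m$ columns of $X$ are multiples of those of $L$. Off the diagonal, they therefore vanish wherever those of $P$ do.

We first show that certain entries of $U$ must be large. Fix $j$, and let $w^T$ be the row $x_j$ of $T^{-1}$. Then $w_{x_j}=1$, and the later components of $w$ are zero. Moreover $(Xw)_p=U_{x_jp}$, which vanishes for all indices $p$ before $x_j$. Put

$$\lambda=(w_{y_1},\dots,w_{y_j}),\qquad\xi=(w_{x_1},\dots,w_{x_j}),\qquad\nu^2=\|\lambda\|^2+\|\xi\|^2.$$

We use only the rows $y_1,\dots,y_j$, $x_1,\dots,x_{j-1}$ and $z_l$ of $Xw=Pw+Ew$. The components $w_{y_i}$ with $i>j$ do not occur in these rows.

The rows $y_1,\dots,y_j$ show that $(\xi_1,\xi_2-\xi_1,\dots,\xi_j-\xi_{j-1})$ has norm at most $\eta\nu$. Since $\xi_j=1$, it follows that

$$1\le\max_i|\xi_i|\le\sqrt m\,\eta\nu,\qquad\|\xi\|\le m\eta\nu.\tag{6}$$

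In the other rows that we use, $Ew$ has norm at most $\eta\nu+\zeta\|\xi\|\le\frac98\eta\nu$.

For $i<j$ we have $(Pw)_{x_i}=\xi_i+\lambda_i-\lambda_{i+1}$. Hence the vector of the differences $\lambda_i-\lambda_{i+1}$ has norm at most $(m+\frac98)\eta\nu\le3m\eta\nu$, and $|\lambda_i-\lambda_1|\le3m^{3/2}\eta\nu$. Therefore

$$\nu\le\|\lambda\|+\|\xi\|\le\sqrt m\,|\lambda_1|+4m^2\eta\nu\le\sqrt m\,|\lambda_1|+\frac\nu2.$$

The row $z_l$ and (6) now give, for every $l$,

$$|U_{x_jz_l}|\ge|\lambda_1|-\Big(\beta\sqrt m+\frac98\Big)\eta\nu\ge\frac{\nu}{2\sqrt m}-2\sqrt m\,\eta\nu\ge\frac{\nu}{4\sqrt m}\ge\frac1{4m\eta}=\frac1\alpha.\tag{7}$$

We also have

$$U_{y_1z_l}=X_{y_1z_l}\ge1-\eta\ge1/2.\tag{8}$$

Next, let $\mathcal I=\{y_1,x_1,\dots,x_m\}$. For a matrix $M$ of order $N$, let $\Delta(M)$ be the matrix of order $m+1$ with columns

$$M_{\mathcal I,z_l}-M_{\mathcal I,z_{m+1}},\qquad l=0,\dots,m.$$

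The restriction on $L$ gives $U_{y_iz_l}=0$ for $i\ge2$. Thus $X_{\mathcal I,z_l}=T_{\mathcal I\mathcal I}U_{\mathcal I,z_l}$, and $\det\Delta(U)=\det\Delta(X)$.

By construction, $\Delta(P)=\operatorname{diag}(\alpha,\beta,\dots,\beta)$. Hence $\Delta(X)=\Delta(P)(I+\Phi)$, where every entry of $\Phi$ has modulus at most $\sqrt2/(4m)$. Then $\|\Phi\|\le(m+1)\sqrt2/(4m)<1$, and

$$0<|\det\Delta(U)|<2^{m+1}\alpha\beta^m.\tag{9}$$

Finally, the row $p$ of $U$ is a real multiple of the column $p$ of $L$. By (F1), for each $p\in\mathcal I$ the numbers $U_{pz_l}$ are integer multiples of a common $h_p\ge\epsilon\min_l|U_{pz_l}|$. So $\det\Delta(U)$ is a nonzero integer multiple of $\prod_ph_p$. By (7) and (8),

$$|\det\Delta(U)|\ge\frac{\epsilon^{m+1}}{2\alpha^m}.$$

Together with (9), this contradicts (5). □

**Corollary 3.2** *Let $\epsilon\le m^{-2}$, $\gamma_m=(m+1)/(2m+1)$ and $\alpha=\beta=\frac12\epsilon^{\gamma_m}$. Every floating–point pair with $L$ in the symbolic pattern of $P=P(\alpha,\beta)$ satisfies*

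$$\|LDL^T-P\|>\frac{\epsilon^{\gamma_m}}{8m}.\tag{10}$$

*For $m=1$, the matrix has order 5 and the bound $\epsilon^{2/3}/8$ holds with no restriction on the pattern.*

**Proof.** We have $\alpha\le\sqrt\epsilon/2\le1/(2m)$, and (5) holds because $2m+1\ge m+2$. No fill occurs in the first $m$ columns, so Theorem 3.1 applies. For $m=1$ the first column of $P$ has no zero below the diagonal. □

Since $\gamma_m\to1/2$, the exponent in Proposition 2.2 cannot be replaced by any fixed larger one. This is so even if the constant may depend on $N$ and on a bound for the condition number.

Theorem 3.1 also limits the exchange between the two errors. For these matrices, the construction of Proposition 2.2 with $\epsilon\le\delta\le\sqrt\epsilon$ gives $\|E_A\|=O(\delta)$ and $\|E_G\|=O(\epsilon/\delta)$, with constants depending on $m$, because each entry in a constraint row of $LDL^T$ is a single product. As $m$ grows, the excluded region (5) tends to $\alpha\beta\le\epsilon/2$.

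**Remark:** Diagonal scaling of $P$ does not improve the limiting exponent. Indeed, the conclusion of Theorem 3.1 holds with $SL$ in place of $L$, for any real nonsingular diagonal $S$, if (5) is replaced by

$$(\alpha\beta)^m\le2^{-2m-3}\epsilon^{m+1}.$$

To see this, absorb signs and powers of two in $L$, so that $1\le S_{pp}<2$. The estimates (7) and (8) are unchanged. Consider the minor of $U$ with rows $\mathcal I$ and columns $z_{m+1},z_1,\dots,z_m$. Subtracting the first column from the others, we find as in (9) that it is nonzero and smaller in modulus than $2^{m+1}\beta^m$. Dividing instead each column $z_l$ by $S_{z_lz_l}$ and using (F1), we find that its modulus is at least $(\epsilon/2)^{m+1}/(2\alpha^m)$. This is a contradiction. For $\alpha=\beta$ the resulting exponent is $(m+1)/(2m)$.

### 3.3 Minimum degree ordering and reduced form

The computations in [4] use a minimum degree ordering and a diagonal approximation of the Hessian. Neither choice removes the obstruction. By a minimum degree ordering we mean one that the minimum degree rule produces with some resolution of the ties.

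**Corollary 3.3** *Let $\epsilon\le m^{-2}$. For each of the following types there is a matrix, with a minimum degree ordering, for which every floating–point pair in the symbolic pattern has error greater than $\epsilon^{\gamma_m}/(80m)$:*

$$\begin{pmatrix}G'&A^T\\A&0\end{pmatrix},\qquad\begin{pmatrix}D_0&C^T&A^T\\C&-I&0\\A&0&0\end{pmatrix}.\tag{11}$$

*Here $A$ has $m$ rows, $G'$ is positive definite and $D_0$ is positive diagonal. The norms of both matrices and of their inverses are bounded in terms of $m$.*

**Proof.** Take $P$ as in Corollary 3.2. Obtain $G'$, and the corresponding $P'$, by replacing each zero entry of $G$ by $\alpha/(8mn)$. Then $\|P'-P\|\le\alpha/(8m)$, so the error for $P'$ exceeds $\alpha/(8m)$. The off–diagonal row sums of $G'$ are at most $9/16$.

We may move $y_1$ behind $y_2,\dots,y_m$ without affecting the bound, since $L_m$ is diagonal. In the graph of $P'$ the primal variables form a clique and have degree at least $2m+1$. The vertices $y_2,\dots,y_m$ have degree 2, and $y_1$ has degree $m+3$. For $m\ge2$ the new order is therefore a minimum degree ordering. For $m=1$ the graph is complete and any order is one.

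For the second matrix, give $C$ one row $\sqrt{G'_{pq}}\,(e_p+e_q)^T$ for each pair $p<q$ of primal variables. Then $D_0=G'-C^TC$ is diagonal with entries at least $7/16$, and $\|C\|^2\le9/8$. The new multipliers have degree 2, which is minimal, and we eliminate them first. The remaining graph is that of $P'$, and the Schur complement is $P'$. These facts also give the bounds on the norms.

Suppose that a pair for the second matrix has error matrix $E$, with $\|E\|\le1/2$. The trailing blocks of $L$ and $D$ factorize the perturbed Schur complement

$$P'+Z^TEZ-(E_1Z)^T(-I+E_{11})^{-1}(E_1Z).$$

Here $E_1$ and $E_{11}$ are the rows and the diagonal block of $E$ belonging to the new multipliers, and $Z$ is the matrix $(0\ \ C)$ placed above the identity. Since $\|Z\|^2\le17/8$, the displayed matrix differs from $P'$ by at most $5\|E\|$. Hence $\|E\|>\alpha/(40m)=\epsilon^{\gamma_m}/(80m)$. □

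The second matrix in (11) is the preconditioner of the reduced form, formula (46) in [4].

## 4 Factors with additional fill

We now allow any lower triangular $L$, with an arbitrary nonzero diagonal.

**Theorem 4.1** *Let $c=12000$, and let $P\ne0$ be symmetric of order $N$.*

*(i) If $P$ is a symmetric permutation of (1) and $cN^3\epsilon^{2/3}\le1$, there is a floating–point pair such that*

$$\|LDL^T-P\|\le cN^3\epsilon^{2/3}\|P\|,$$

*and $D$ has $n$ positive and $m$ negative entries.*

*(ii) For any symmetric $P$, if $cN^5\epsilon^{2/3}\le1$, there is a floating–point pair with error at most $cN^5\epsilon^{2/3}\|P\|$.*

The exponent is sharp for every $N\ge5$. To see this, append an identity block to the matrix of order 5 in Corollary 3.2, and apply that corollary to $L_5$ and $D_5$.

We construct $L$ row by row, each time choosing a nearby point of a lattice. The difficulty is that rounding one row changes the lattices of all later rows. We control this by norms that take the later rows into account and remain valid under small perturbations.

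### 4.1 A family of norms

Fix a $\delta$–regular matrix $K$ and put $\omega=3N/\delta$. For $0\le k\le N$ define

$$W^{(k)}=(K^2)^{-1/2}+\sum_{j>k}v_j(K)v_j(K)^T,\qquad|u|_k^2=u^T(W^{(k)})^{-1}u.$$

By (4), $\|v_j(K)\|^2\le2/\delta$. Thus $I\preceq W^{(k)}\preceq\omega I$, and

$$|u|_{k-1}\le|u|_k\le\|u\|\le\sqrt\omega\,|u|_k.\tag{12}$$

Let $\mathcal U$ be the set of symmetric matrices $X$ with $\|X-K\|\le1/(2\omega)$. Since $1/(2\omega)\le\delta/6$, every $X=RJR^T\in\mathcal U$ satisfies, again by (4),

$$\|X\|\le2,\qquad\|X_k^{-1}\|\le\frac2\delta,\qquad\|v_k(X)\|\le\frac2{\sqrt\delta},\qquad\|Re_k\|\le\frac4{\sqrt\delta}.\tag{13}$$

**Lemma 4.2** *For $X\in\mathcal U$, $1\le k\le N$ and $u,w\in\mathbb R^k$,*

$$|u^TXw|\le2|u|_k|w|_k,\tag{14}$$

$$|v_k(X)|_{k-1}\le2,\qquad|X_k^{-1}u|_k\le2\sqrt\omega\,\|u\|.\tag{15}$$

**Proof.** In this proof $v_j$ and $J$ refer to $K$. By the definition of $W^{(k)}$, we can write

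$$u=(K^2)^{-1/4}a+\sum_{j>k}b_jv_j,\qquad\|a\|^2+\sum_{j>k}b_j^2=|u|_k^2.$$

Evaluate the quadratic form of $K$ on $u-\sum b_jv_j=(K^2)^{-1/4}a$. By (3),

$$u^TKu+\sum_{j>k}J_{jj}b_j^2=a^TK(K^2)^{-1/2}a.$$

Hence $|u^TKu|\le|u|_k^2$. By (12), $|u^T(X-K)u|\le\frac12|u|_k^2$. The norm of a symmetric bilinear form on a Euclidean space equals that of its quadratic form, and (14) follows.

For $j\ge i$, formula (4) gives $K_j^{-1}=K^{-1}-\sum_{l>j}J_{ll}v_lv_l^T$, so that $\pm K_j^{-1}\preceq W^{(i)}$. Put $S=(W^{(i)})^{1/2}$. Then $Q=S^{-1}K_j^{-1}S^{-1}$ has norm at most 1, and $H=S(X-K)S$ has norm at most $1/2$. The Neumann series for $X_j^{-1}$ gives

$$\|S^{-1}X_j^{-1}S^{-1}\|=\Big\|\sum_{r\ge0}Q(-HQ)^r\Big\|\le2.$$

Taking $i=k-1$ and $j=k-1,k$, and using (4) for $X$, we obtain $|v_k(X)|_{k-1}^2\le4$. Taking $i=j=k$, we obtain $|X_k^{-1}u|_k\le2\|Su\|\le2\sqrt\omega\|u\|$. □

### 4.2 The choice of the pivots

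For a lattice $\mathcal L\subset\mathbb R^k$ and $s>0$, put

$$\rho_k(\mathcal L,s)=\sum_{y\in\mathcal L}e^{-\pi s^2|y|_k^2},\qquad g=1+\frac1N.$$

We use three facts about lattices of full rank.

(L1) If the dual lattice $M^{-T}\mathbb Z^k$ has no nonzero vector shorter than $\lambda$, every point of $\mathbb R^k$ is within distance $k/(2\lambda)$ of $M\mathbb Z^k$. This is the transference theorem of Banaszczyk [3, Theorem 2.2].

(L2) If $q_0\le q_1$ are positive definite quadratic forms, then

$$\sum_{y\in\mathcal L}e^{-\pi q_0(y)}\le\Big(\frac{\det q_1}{\det q_0}\Big)^{1/2}\sum_{y\in\mathcal L}e^{-\pi q_1(y)}.$$

Indeed, by Poisson summation, $(\det q)^{1/2}\sum_{\mathcal L}e^{-\pi q}$ is a fixed multiple of the sum of $e^{-\pi q^{-1}}$ over the dual lattice, and this sum increases with $q$.

(L3) If a linear map $\Omega$ takes $\mathcal L'$ bijectively onto $\mathcal L$ and $|\Omega u|_k\le g|u|_k$ for all $u$, then $\rho_k(\mathcal L',gs)\le\rho_k(\mathcal L,s)$. This holds term by term.

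The next lemma shows that one free scale factor suffices to extend a lattice with only a small increase of $\rho$.

**Lemma 4.3** *Let $X\in\mathcal U$, $v=v_k(X)$ and $s>0$, and let $\mathcal L$ be a lattice of full rank in $\mathbb R^{k-1}$. There is $\theta\in[1,2]$ such that*

$$\rho_k(\mathcal L+\mathbb Z\theta v,\ gs)\le\Big(1+\frac{5\sqrt N}{s}\Big)\rho_{k-1}(\mathcal L,s).$$

**Proof.** Write $\sigma=gs$, $a=\sigma|v|_k$ and $\rho=\rho_{k-1}(\mathcal L,s)$. For $y\in\mathbb R^{k-1}$ and $\tau\in\mathbb R$, completing the square gives

$$q(y,\tau):=\sigma^2|y+\tau v|_k^2=q_0(y)+a^2(\tau-\phi(y))^2,$$

where $\phi$ is linear and $q_0$ is positive definite. Put $f(\tau)=\sum_{y\in\mathcal L}e^{-\pi q(y,\tau)}$. We must bound $\sum_{z\in\mathbb Z}f(z\theta)$. By (12), $f(0)\le\rho$.

From (12) and (15) we have $|y|_{k-1}\le|y+\tau v|_k+2|\tau|$. Therefore

$$s^2|y|_{k-1}^2\le gs^2|y+\tau v|_k^2+4(N+1)s^2\tau^2\le q(y,\tau)+4N\sigma^2\tau^2.$$

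Taking $\tau=\phi(y)$, we see that $q_1=q_0+4N\sigma^2\phi^2$ satisfies $q_1(y)\ge s^2|y|_{k-1}^2$.

On the other hand, (3) and (14) give

$$1=|v^TXv|\le\frac{2a^2}{\sigma^2},\qquad|\phi(y)|=|v^TX(y+\phi(y)v)|\le\frac{2a}{\sigma^2}\sqrt{q_0(y)}.$$

Since $q_1-q_0$ has rank at most one, $\det q_1/\det q_0\le1+16Na^2/\sigma^2$. For $k=1$ both determinants are taken to be 1. By (L2),

$$\int_{\mathbb R}f(\tau)\,d\tau=\frac1a\sum_{y\in\mathcal L}e^{-\pi q_0(y)}\le\Big(\frac1{a^2}+\frac{16N}{\sigma^2}\Big)^{1/2}\rho\le\frac{5\sqrt N}{s}\,\rho.$$

For every $\tau>0$, the sum of $1/z$ over the integers $\tau/2<z\le\tau$ is at most 1. Consequently

$$\int_1^2\sum_{z\ne0}f(z\theta)\,d\theta\le\int_{\mathbb R}f(\tau)\,d\tau.$$

It suffices to choose $\theta$ where the integrand on the left does not exceed its mean. □

### 4.3 The rounding of the rows

**Proof of Theorem 4.1.** Normalize $P$ as in section 2, put

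$$\delta=2500N^3\epsilon^{2/3},$$

and take the $\delta$–regular matrix $K$ from the appropriate part of Lemma 2.1. Let

$$s_k=20N^{3/2}g^{3k},$$

and let $h$ be the power of two with $8\epsilon/\sqrt\delta\le h<16\epsilon/\sqrt\delta$. Since $s_N\le402N^{3/2}$ and $\delta^{3/2}=125000N^{9/2}\epsilon$, we have

$$hNs_N\le\frac{\delta}{18N^2}=\frac1{6N\omega},\qquad\frac{8\epsilon}{\delta}\le\frac1N.\tag{16}$$

For $k=0,\dots,N$ we construct a symmetric matrix $X^{(k)}$ of order $N$ and a floating–point pair $L_k$, $D_k=\operatorname{diag}(d_1,\dots,d_k)$ of order $k$ with these properties:

(a) $\|X^{(k)}-K\|\le k/(2N\omega)$, so that $X^{(k)}\in\mathcal U$;

(b) the leading block of order $k$ of $X^{(k)}$ is $L_kD_kL_k^T$, and $1/4\le|d_j|\le1$ for all $j\le k$;

(c) the lattice $\mathcal L_k=(L_kD_k)^{-T}\mathbb Z^k$ satisfies $\rho_k(\mathcal L_k,s_k)\le(1+\frac1{4N})^k$.

We start with $X^{(0)}=K$ and $\mathcal L_0=\{0\}$. Suppose that step $k-1$ is complete, and put $X=X^{(k-1)}$ and $v=v_k(X)$.

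*The pivot.* Lemma 4.3, applied to $\mathcal L_{k-1}$ and $s_{k-1}$, gives a number $\theta$. Let $d_k$ be the element of $\mathbb F$ nearest to $J_{kk}\theta^{-2}$, so that $1/4\le|d_k|\le1$. Put

$$\theta'=|d_k|^{-1/2},\qquad\mathcal L'=\mathcal L_{k-1}+\mathbb Z\theta'v.$$

Then $|\theta/\theta'-1|\le\epsilon$. By (3), the map

$$\Omega_1u=u+(\theta/\theta'-1)J_{kk}(v^TXu)\,v$$

fixes $\mathbb R^{k-1}$ and takes $\theta'v$ to $\theta v$. By (12), (13), (14) and (16),

$$|\Omega_1u|_k\le(1+2\epsilon|v|_k^2)|u|_k\le(1+8\epsilon/\delta)|u|_k\le g|u|_k.$$

Thus (L3) and Lemma 4.3 give

$$\rho_k(\mathcal L',g^2s_{k-1})\le\Big(1+\frac1{4N}\Big)^k<\frac32.\tag{17}$$

If $y\in\mathcal L'$ is nonzero, the terms $0,y,-y$ in (17) show that $e^{-\pi s_N^2\|y\|^2}<1/4$. Hence $\|y\|\ge1/(2s_N)$.

*The row.* Since $d_k$ has the sign of the $k$–th pivot of $X$, we can write $X_k=\tilde LD_k\tilde L^T$, where $\tilde L$ is real, lower triangular, and has leading block $L_{k-1}$. Let $\tilde\ell^T$ be its last row. The last column of $(\tilde LD_k)^{-T}$ is $\pm\theta'v$, so that $\mathcal L'=(\tilde LD_k)^{-T}\mathbb Z^k$. By (L1) and (16), there is $\ell\in h\mathbb Z^k$ such that

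$$r=\tilde LD_k(\ell-\tilde\ell)\qquad\text{satisfies}\qquad\|r\|\le hNs_N\le\frac1{6N\omega}.\tag{18}$$

Obtain $L_k$ from $\tilde L$ by replacing its last row by $\ell^T$. Since $\ell-\tilde\ell=\tilde L^TX_k^{-1}r$, we have

$$L_k^T=\tilde L^T\Omega_2,\qquad\Omega_2=I+X_k^{-1}r\,e_k^T.$$

By (12), (15) and (18),

$$|\Omega_2u-u|_k\le2\omega\|r\|\,|u|_k\le\frac{|u|_k}{3N}.$$

Thus $\Omega_2$ and $L_k$ are nonsingular. Moreover $\Omega_2\mathcal L_k=\mathcal L'$, and (c) follows from (17) and (L3).

Obtain $X^{(k)}$ from $X$ by replacing its leading block of order $k$ by

$$L_kD_kL_k^T=X_k+re_k^T+e_kr^T+(r^TX_k^{-1}r)\,e_ke_k^T.$$

The change has norm at most $2\|r\|+2\|r\|^2/\delta\le3\|r\|\le1/(2N\omega)$. This proves (a), and (b) holds by construction.

It remains to check that $\ell$ has entries in $\mathbb F$. Up to column signs, $L_k|D_k|^{1/2}$ is the leading block of the factor $R$ of $X^{(k)}\in\mathcal U$. By (13) and (b), $|\ell_j|\le8/\sqrt\delta\le h/\epsilon$, and (F2) applies. This completes the induction.

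For $k=N$ we obtain $\|LDL^T-K\|\le1/(2\omega)\le\delta/6$. In particular, $D$ has the inertia of $K$. In case (i),

$$\|LDL^T-P\|\le\tfrac76\delta\le\tfrac{14}3\delta\|P\|\le cN^3\epsilon^{2/3}\|P\|.$$

In case (ii) the same estimate holds with the additional factor $N^2$. □

**Remark:** The additional fill can be confined to the elimination tree. Let $\mathcal C_k$ be the connected component of $k$ in the graph of $P_k$. It is the subtree of the elimination tree rooted at $k$ [9]. Suppose that at each step $j<k$ the vectors $\ell$ and $r$ were supported in $\mathcal C_j$. Then $X_k$ and $\tilde L$ have no entries between $\mathcal C_k$ and its complement. Setting $\ell$ to zero outside $\mathcal C_k$ makes $r$ vanish there and preserves (18). Hence we may require that $L_{kj}=0$ unless $k=j$ or $k$ is an ancestor of $j$.

## 5 Numerical values and open cases

The lower bounds apply to the IEEE binary formats, whose finite numbers form subsets of $\mathbb F$. For double precision and $m=9$, Corollary 3.2 gives a matrix of order 29, with norm less than 5, for which every pair in the symbolic pattern has error greater than $5\cdot10^{-11}$. In general, the choice $m=\lceil t/4\rceil$ gives an error greater than $\sqrt\epsilon/(16m)$. So Proposition 2.2 is optimal up to a power of $\log(1/\epsilon)$ already for matrices of order $O(\log(1/\epsilon))$.

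All our bounds concern the stored factors in a prescribed order, with pivots of order one. They do not limit the final accuracy of an iterative method preconditioned by these factors (see [2]).

Theorem 4.1 determines an exponent and is not a practical algorithm. Its constants are large, its proof selects nearby lattice points, and it does not account for rounding errors in the triangular solves.

Two cases remain open. We do not know whether the exponent $\gamma_m$ is attainable within the symbolic pattern for each fixed $m$. Nor do we know whether $2/3$ is attainable with a full $L$ whose diagonal entries must equal one; for that format the results above place the best exponent between $1/2$ and $2/3$.
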